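\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\title{Goodhart's Law in Linear-Quadratic Mixed Traffic:\\
Sharp Regret Exponents for Uncertainty-aware Planning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An automated vehicle (AV) driving next to a human-driven vehicle (HV) can plan $L$ actions against a noisy model of the human and score the endpoint with a learned value function. Wang, Fang and Zhang bound the resulting regret by a prediction term plus $\gamma^L\mu$, where $\gamma$ is the discount factor and $\mu$ is the mean value error. We determine the true dependence on $\mu$ for nondegenerate linear-quadratic systems with unbiased Gaussian noise and bounded value errors. For each fixed $L$, the worst-case regret equals, up to constants, $\mu^{\theta}$ times an explicit power of $\log(1/\mu)$, with $\theta\in(0,2]$ given by an eigenvalue formula. When the error is averaged over the stationary law of the optimal policy, $\theta>1$ exactly when the planner's forecast covariance is below twice the closed-loop $L$-step covariance. In a scalar car-following instance, the exponent first rises with $L$ and then falls to zero, although the AV's model of the HV is exact. At the worst horizon the regret there is $\exp(-\Theta(\sqrt{\log(1/\mu)}))$, so no power of $\mu$ bounds it uniformly in $L$. We also find the exponent of the cumulative regret under repeated value updates, and show that at every sufficiently long horizon, planning with a reduced variance gives the rate $\mu^2$.
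\end{abstract}

\section{Introduction}

Automated vehicles (AVs) must plan around human-driven vehicles (HVs), whose actions they can predict only up to noise. A common design averages over this noise for $L$ steps and leaves the rest of the future to a learned value function. The horizon $L$ then decides how much the AV relies on each of its two imperfect components.

Wang, Fang and Zhang \cite{wfz} study this design against an HV with bounded rationality. Their Lemmas 4.3 and 4.4 bound the AV's performance gap by
\begin{equation}\label{eq:source}
\gamma^L\mu+\big(\text{a term that grows with $L$ and vanishes when prediction is exact}\big),
\end{equation}
where $\gamma$ is the discount factor and $\mu$ is the mean error of the value function. They describe their bounds as tight. From plots of the bounds they infer a Goodhart's law: lookahead helps up to a critical length and hurts beyond it. In this account the harm comes from prediction error, and lookahead always suppresses value error.

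The value error enters \eqref{eq:source} through a \emph{mean}, which is what training controls. But the planner does not query the value function under the distribution in which that mean is taken. It queries it under its own open-loop forecast. The forecast spreads as $L$ grows, whereas a vehicle under feedback stays in a narrow range. This raises two questions: {\it 1) How does the regret scale with the mean value error, given the AV's horizon and the HV's bounded rationality? 2) Does Goodhart's law hold for the regret itself, and do value updates remove it?}

We answer both for linear dynamics, quadratic costs, unbiased Gaussian noise and bounded value errors, under the nondegeneracy conditions of Assumption~\ref{asu:system}. Our contributions are as follows.

\head{(1) We construct a Goodhart's law that needs no prediction error.} In a scalar car-following model, a value function with mean error $\mu$, the same for all $L$, has regret of order $(\mu\sqrt{\log(1/\mu)})^{\theta_L}$ at each fixed $L$, and this is the worst case. For suitable costs and an exact model of the HV, $\theta_L$ rises to an interior maximum and then decreases to zero. Hence \eqref{eq:source} fails in this model, and no constant factor or smaller power of $\mu$ repairs it for all $L$ (Theorem~\ref{thm:scalar}).

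\head{(2) We determine the worst-case regret up to constants in every dimension.} For each fixed horizon we give the exponent of $\mu$ and the exact logarithmic factor (Theorem~\ref{thm:main}). The prediction variance does not contribute an additive term. It enters the exponent, through its size relative to the true noise.

\head{(3) We locate the threshold for a linear regret bound under value updates.} Let the error be averaged over the stationary law of the optimal policy. If the forecast covariance is below twice the closed-loop $L$-step covariance, the average regret over $T$ rounds is $O(\mu^\alpha/T)$ for some $\alpha>1$. If it exceeds that level in some direction, the regret is not $O(\mu)$ for any $T$ (Corollary~\ref{cor:threshold}).

\section{Related Work}

{\bf Lookahead with a Learned Value Function.} Planning against a model of a human driver is studied in \cite{sadigh}, and our planner is the one in \cite{wfz}. Lowrey et al.\ \cite{lowrey} and Sikchi et al.\ \cite{sikchi} bound the loss of lookahead by the uniform value error, and \cite{sikchi} also has versions under concentrability assumptions. Moldenhauer et al.\ \cite{moldenhauer} give horizon-uniform bounds under plant-model mismatch. The closest linear-quadratic result is that of Shi, Tsiamis and De Schutter \cite{shi}. For \emph{quadratic} terminal values they prove a bound quadratic in the errors, which often favors the horizon $1$ or $\infty$. We allow arbitrary bounded errors that are small only on average, and the best fixed horizon can then lie in between.

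\head{Bounds from Average Errors.} The standard route from an $L^p$ value error to policy loss uses concentrability coefficients and is linear in the $L^p$ norm \cite{munos,farahmand}. Duan and Wainwright \cite{duan} obtain bounds quadratic in the Bellman residual under stability conditions, and Wang, Blanchet and Glynn \cite{wbg} obtain fast rates from growth conditions in the action. The quadratic effect goes back to the view of a greedy step as a Newton step \cite{bertsekas}. For an error that is the indicator of a set of mass $\mu$, a bound linear in an $L^p$ norm or quadratic in the $L^2$ norm has exponent at most one in $\mu$. Our exponents can lie on either side of one, and each has a matching lower bound.

\head{Goodhart's Law.} Overoptimization of learned rewards is measured in \cite{gao}, and \cite{kwa} traces one form of it to heavy-tailed errors. Our errors are bounded. Chang et al.\ \cite{chang} give evidence that search degrades value estimates through distribution shift. You et al.\ \cite{you} show that prediction error averaged over data need not control a planner that queries points outside the data.

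\head{Gaussian Analysis.} In the simplest case our exponent is the one in Nelson's hypercontractive inequality \cite{nelson}, and $L^p$ bounds for general Gaussian kernels are classical \cite{lieb}. The factor two in our threshold is the familiar condition for Gaussian importance weights to have finite variance (cf.\ \cite{geweke}). We add the reduction of the nonlinear closed-loop regret to such a kernel, two-sided estimates with the correct logarithm, and the consequences for the horizon. The Gaussian estimates we use are proved directly.

\section{Preliminary}

{\bf Linear-Quadratic Model.} The joint state $x\in\mathbb R^d$ follows the linear model of \cite{wfz},
\[
x_{n+1}=A_0x_n+B_Au_{A,n}+B_Hu_{H,n}+\epsilon_{p,n},\qquad \epsilon_{p,n}\sim\cN(0,\sigma_p^2I),\quad\sigma_p\ge0 .
\]
The HV has bounded rationality. It plays $u_H=u_H^*(x,u_A)+\epsilon_H$, where the intended response $u_H^*$ is linear and $\epsilon_H\sim\cN(0,\sigma_H^2I)$. All noises are independent. Substituting the response and writing $u=u_A$ gives
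\[
x_{n+1}=Ax_n+Bu_n+w_n,\qquad w_n\sim\cN(0,W),\qquad W=\sigma_H^2B_HB_H^\top+\sigma_p^2I .
\]
The AV's reward is $r_A(x,u)=-x^\top Qx-u^\top Su$ with $Q,S\succ0$, and $\gamma\in(0,1)$.

\head{Value Function.} Let $(A,B)$ be stabilizable, and let $P\succ0$ solve the discounted Riccati equation. Put $\Omega=S+\gamma B^\top PB$, $K=\gamma\Omega^{-1}B^\top PA$ and $F=A-BK$. The Riccati equation is equivalent to
\begin{equation}\label{eq:square}
x^\top Qx+u^\top Su+\gamma(Ax+Bu)^\top P(Ax+Bu)=x^\top Px+\|u+Kx\|_\Omega^2\quad\text{for all }x,u .
\end{equation}
The optimal policy is $u=-Kx$, and its value $V^*(x)$ is $-x^\top Px$ plus a constant. The initial state is drawn from the stationary law of this policy, $\rho_0=\cN(0,\Sigma)$ with $\Sigma=\sum_{i\ge0}F^iWF^{i\top}$.

\head{Notations.} We write $|\cdot|$ for the Euclidean norm, $\|v\|_\Omega^2=v^\top\Omega v$, and $\varphi_\Theta$ for the density of $\cN(0,\Theta)$. The relation $f\asymp g$ means that $f/g$ lies between two positive constants for all small $\mu$. Constants $c,C>0$ never depend on $\mu$, on the value error, or on how ties are broken. Unless we say otherwise, they may depend on everything else.

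\subsection{Modeling the AV's Uncertainty-aware Planning}

{\bf Prediction.} The AV's prediction of $u_H$ has an independent error $\epsilon_A\sim\cN(\mu_A,\sigma_A^2I)$. We take $\mu_A=0$ except in Remark~\ref{rem:bias}. The AV therefore simulates $\hat x_{i+1}=A\hat x_i+Bu_i+\hat w_i$ with noise covariance $\hat W=W+\sigma_A^2B_HB_H^\top$. Theorems~\ref{thm:main} and~\ref{thm:rounds} hold equally for any other choice of $\hat W\succeq0$. The \emph{forecast covariance} and the \emph{closed-loop covariance} after $L$ steps are
\[
\Lambda=\sum_{i=0}^{L-1}A^i\hat WA^{i\top},\qquad \Sigma_L=\sum_{i=0}^{L-1}F^iWF^{i\top}.
\]

\head{Lookahead and Regret.} Starting from $\hat V_0$, in round $t\ge1$ the AV solves, for each state $x$,
\begin{equation}\label{eq:plan}
\hat V_t(x)=\max_{u_0,\dots,u_{L-1}}\E\Big[\sum_{i=0}^{L-1}\gamma^ir_A(\hat x_i,u_i)+\gamma^L\hat V_{t-1}(\hat x_L)\,\Big|\,\hat x_0=x\Big].
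\end{equation}
The maximum is over deterministic action sequences. The policy $\hat\pi_t$ plays the first action of a measurably chosen maximizer and replans at each step. With $e_0=\hat V_0-V^*$, define
\[
\Reg_{L,t}(e_0)=\E_{x\sim\rho_0}\big[V^*(x)-V^{\hat\pi_t}(x)\big],\qquad
\mathcal R_A(T)=\frac1T\sum_{t=1}^T\Reg_{L,t}(e_0).
\]

\begin{assumption}[Nondegeneracy]\label{asu:system}
$A$ is invertible, $B\ne0$, the spectral radius of $F$ is below one, $\Sigma\succ0$ and $\Lambda\succ0$.
\end{assumption}

The matrix $W$ may be singular. Since $A=(I+\gamma BS^{-1}B^\top P)F$, the matrix $F$ is invertible.

\begin{assumption}[Mean Value Error]\label{asu:value}
For a training distribution $\rho=\cN(0,\Sigma_\rho)$ with $\Sigma_\rho\succ0$, the error $e_0$ belongs to $\cE(\mu)=\{e\text{ Borel}:\ |e|\le1,\ \E_\rho|e|\le\mu\}$.
\end{assumption}

Any other uniform bound reduces to $1$ by rescaling the rewards. The main case is $\rho=\rho_0$. Then $\rho$ is at once the initial law, the stationary law and the discounted occupancy of the optimal policy. We write $\Reg^*_{L,t}(\mu)=\sup_{e_0\in\cE(\mu)}\Reg_{L,t}(e_0)$.

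\begin{remark}[Relation to the setting of \cite{wfz}]
That paper assumes both bounded rewards and rewards that are quadratic in the action. We use the usual unbounded quadratic cost with the cost sign, and bound the value \emph{error}. The reward bound drops out of \eqref{eq:source} when prediction is exact. We use a terminal state value, as the assumption in \cite{wfz} does, and we control the mean of $|e_0|$, which is stronger than controlling its signed mean. Our setting is favorable to the planner: if $e_0=0$, it is exactly optimal for every $L$ and $\hat W$.
\end{remark}

\section{Characterization of the AV's Regret}

\subsection{An Illustrative Example: Car Following}

Let $x\in\mathbb R$ be the deviation of the gap between the vehicles from its desired value, and let each action be that vehicle's contribution to the change of the gap. Thus $A=B=B_H=1$. Take $\sigma_p=0<\sigma_H$ and $\rho=\rho_0$. Here $F=S/(S+\gamma P)$ and $Q=P(1-\gamma F)$, so every $F\in(0,1)$ occurs for some costs. Put
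\[
\kappa=1+\frac{\sigma_A^2}{\sigma_H^2},\qquad
\theta_L=\frac{2}{\kappa(1-F^2)L+2F^{2L}} .
\]
Let $e^\mu=-\one\{x>r\}$, where $r$ is chosen so that $\rho_0(x>r)=\mu$. This error does not depend on $L$.

\begin{theorem}[Goodhart's Law in Car Following]\label{thm:scalar}
In this example the following hold.
\begin{enumerate}
\item[(a)] For every fixed $L$, as $\mu\to0$,
\[
\Reg_{L,1}(e^\mu)\asymp\Reg^*_{L,1}(\mu)\asymp\big(\mu\sqrt{\log(1/\mu)}\big)^{\theta_L}.
\]
Moreover $\theta_{L+1}>\theta_L$ if and only if $F^{2L}>\kappa/2$, and $\theta_L\to0$ as $L\to\infty$.
\item[(b)] For every $\eta\in(0,1]$ there are $c,C>0$ such that, for all $L\ge1$ and $\mu\in(0,\frac12]$,
\[
cL^{-1}(\gamma F)^{2L}\mu^{(1+\eta)\theta_L}\le\Reg_{L,1}(e^\mu)\le\Reg^*_{L,1}(\mu)\le CL(\gamma F)^{2L}\mu^{\theta_L/(1+\eta)} .
\]
\item[(c)] As $\mu\to0$, both $\sup_L\Reg_{L,1}(e^\mu)$ and $\sup_L\Reg^*_{L,1}(\mu)$ are
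\[
\exp\Bigg(-(4+o(1))\sqrt{\frac{\log(1/(\gamma F))\,\log(1/\mu)}{\kappa(1-F^2)}}\Bigg).
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:scalar}.

\head{Goodhart's Law without Prediction Error.} Take $\sigma_A=0$ and $F^2=0.9$. The bound \eqref{eq:source} then reads $\gamma^L\mu$, which has exponent one and decreases in $L$. The true exponents are as follows.
\begin{center}
\begin{tabular}{c|ccccc}
\toprule
$L$ & 1 & 7 & 17 & 40 & 100\\ \midrule
$\theta_L$ & 1.05 & 1.21 & 0.98 & 0.50 & 0.20\\
\bottomrule
\end{tabular}
\end{center}
As $\mu\to0$, the horizon $L=7$ beats every other fixed horizon by an unbounded factor. For $L\ge17$ the regret exceeds $\gamma^L\mu$ by an unbounded factor. The example is unchanged if the noise is moved from $\sigma_H$ to $\sigma_p$, in which case the AV predicts every action of the HV exactly. Measuring the error in $L^p$ for a finite $p$ does not help, because $\|e^\mu\|_{L^p(\rho)}=\mu^{1/p}$ and $p\theta_L\to0$.

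\head{A Second Descent.} Lookahead has two effects. It shrinks the influence of the present state on the endpoint, which gives the term $2F^{2L}$. It also spreads the forecast into states that the value function has rarely seen, which gives the term linear in $L$. The second effect drives the regret up to the level in (c), reached at $L$ of order $\sqrt{\log(1/\mu)}$. After that the factor $(\gamma F)^{2L}$ takes over. By (b), the regret returns to a fixed power of $\mu$ only when $L$ is of order $\log(1/\mu)$.

\subsection{Regret in the General Case}

Let $\Phi=F^L$. For $t\ge1$ define
\begin{equation}\label{eq:exponent}
\begin{gathered}
\Lambda_t=\sum_{j=0}^{t-1}\Phi^j\Lambda\Phi^{j\top},\qquad
\Gamma_t=\Phi^t\Sigma\Phi^{t\top},\qquad
M_t=\Gamma_t+\tfrac12\Lambda_t,\\
\vartheta_{L,t}=\frac1{\lambda_{\max}(\Sigma_\rho^{-1}M_t)},\qquad
\theta_{L,t}=\min\{2,\vartheta_{L,t}\}.
\end{gathered}
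\end{equation}
Let $U=\{a:\ \vartheta_{L,t}M_ta=\Sigma_\rho a\}$ and $k=\dim U$. Put $\chi=1$ if $a^\top F^{tL-1}B\ne0$ for some $a\in U$, and $\chi=0$ otherwise. Thus $\chi$ records whether the AV's first action affects a worst direction.

\begin{theorem}[Sharp Regret under Mean Value Error]\label{thm:main}
Suppose Assumptions~\ref{asu:system} and~\ref{asu:value} hold. Fix $L,t\ge1$ and write $\vartheta=\vartheta_{L,t}$. As $\mu\to0$,
\[
\Reg^*_{L,t}(\mu)\asymp
\begin{cases}
\mu^2,&\vartheta>2,\\[2pt]
\mu^{\vartheta}\big(\log(1/\mu)\big)^{\beta},&\vartheta\le2,
\end{cases}
\qquad
\beta=\frac{\vartheta+(k-1)(1-\vartheta)_+}{2}+\chi-1 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. For $1\le\vartheta\le2$, a worst error up to constants sits on one small cap in the tail of $\rho$. For $\vartheta<1$, spreading it over many caps is worse, which explains the dependence on $k$. In the rest of this section $\rho=\rho_0$.

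\head{Impact of the HV's Bounded Rationality.} If $\sigma_p=0$, the ratio $\Sigma^{-1}M_t$ depends on the two noise levels only through $\sigma_A/\sigma_H$, and the exponent is nonincreasing in this ratio. A more nearly rational HV therefore makes a given prediction noise more damaging. Its own small deviations keep the training states concentrated, while the forecast remains wide.

\head{Long Horizons.} Suppose $A$ has an eigenvalue of modulus at least one, as an integrator does, and let $a^*$ be a left eigenvector for it. Then $\Lambda\succ0$ forces $a^*\hat Wa>0$, and $a^*\Lambda a\ge L\,a^*\hat Wa$. Hence $\theta_{L,1}=O(1/L)$ for every such system.

\head{Greedy Policies.} Let $L=1$ and $\hat W=W\succ0$. Then $\hat\pi_t$ is the greedy policy after $t-1$ steps of value iteration, or equivalently the $t$-step lookahead over feedback policies. Here $\Lambda_t=\Sigma-\Gamma_t$, so
\[
\theta_{1,t}=\frac{2}{1+\lambda_{\max}(\Sigma^{-1}\Gamma_t)}\in(1,2).
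\]
This is Nelson's exponent. It is nondecreasing in $t$ and tends to $2$. With an exact model, the collapse of the exponent is therefore caused by the open-loop forecast.

\head{Improving the Planner.} For all large $L$ we have $2\Gamma_1\prec\Sigma$. The AV can then scale $\hat W$ down until $0\prec\Lambda\prec\Sigma-2\Gamma_1$. This gives $\vartheta_{L,1}>2$ and regret of order $\mu^2$, and by Theorem~\ref{thm:main} no fixed $\Lambda\succ0$ gives a better order. Some variance must be kept. In the scalar example with $\hat W=0$, the error $\one\{x=0\}$ has mean zero, yet it attracts the planner from nearby states and causes positive regret.

\section{Regret Dynamics under Value Updates}

Theorem 4.6 of \cite{wfz} charges $O(\mu/T)$ for the initial value error over $T$ rounds. We now find the correct power of $\mu$. Let $\theta_*=\inf_{t\ge1}\theta_{L,t}$, which is positive because the matrices $M_t$ are bounded.

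\begin{theorem}[Regret over All Rounds]\label{thm:rounds}
Suppose Assumptions~\ref{asu:system} and~\ref{asu:value} hold, and fix $L$. For every $\alpha\in(0,\theta_*)$ there is $C$, independent of $t$ and $T$, such that
\[
\Reg^*_{L,t}(\mu)\le C\gamma^{2tL}\mu^\alpha,\qquad \mathcal R_A(T)\le C\mu^\alpha/T .
\]
For $\alpha>\theta_*$, no bound $\mathcal R_A(T)\le C\mu^\alpha/T$ holds for all $T$, $\mu$ and $e_0\in\cE(\mu)$.
\end{theorem}

\begin{corollary}[The Factor-Two Threshold]\label{cor:threshold}
Suppose in addition that $\rho=\rho_0$.
\begin{enumerate}
\item[(a)] If $\Lambda\prec2\Sigma_L$, then $\mathcal R_A(T)\le C\mu^\alpha/T$ for some $\alpha>1$ and all $T$.
\item[(b)] If $\Lambda\not\preceq2\Sigma_L$, then $\sup_{e_0\in\cE(\mu)}\mathcal R_A(T)/\mu\to\infty$ as $\mu\to0$, for every fixed $T$.
\end{enumerate}
\end{corollary}

Both are proved in Appendix~\ref{app:rounds}. In the car-following example with $L=1$, the threshold is $\sigma_A=\sigma_H$. The linear bound holds when the AV's prediction noise is smaller than the HV's own noise, and fails when it is larger.

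\head{Updates Can Make the Exponent Worse.} In that example, let $\tau=\Lambda/\Sigma_L\ge1$. Then \eqref{eq:exponent} gives
\[
2/\theta_{L,t}=\tau+(2-\tau)F^{2tL}.
\]
If $\tau<2$, each update raises the exponent. If $\tau>2$, each update lowers it, so $\Reg^*_{L,t+1}(\mu)/\Reg^*_{L,t}(\mu)\to\infty$ as $\mu\to0$ for every fixed $t$. Above the threshold, the updates carry errors from rarely visited states to the states where the AV drives.

\begin{remark}[Biased Prediction]\label{rem:bias}
For $|\mu_A|\le1$ and any $\alpha\in(0,\theta_{L,1})$, the first-round regret is at most $C(|\mu_A|^2+\mu^\alpha)$; see Appendix~\ref{app:rounds}. So the bias, unlike the variance, can be charged to a separate additive term.
\end{remark}

\section{Conclusion}

For nondegenerate linear-quadratic mixed traffic with unbiased Gaussian noise, we determined how the regret of uncertainty-aware lookahead depends on the mean of a bounded value error. The linear dependence proposed in \cite{wfz} is too pessimistic below a factor-two covariance threshold and false above it. Goodhart's law holds for the regret itself, and the value error alone can cause it. These are worst-case statements for small $\mu$, and they do not assert that a particular training method produces the worst error. Nonlinear dynamics and non-Gaussian noise remain open.

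\begin{thebibliography}{99}\small
\bibitem{wfz} H.~Wang, Q.~Fang, J.~Zhang. Heterogeneous decision making in mixed traffic: Uncertainty-aware planning and bounded rationality. arXiv:2502.18529, 2025.
\bibitem{sadigh} D.~Sadigh, S.~Sastry, S.~Seshia, A.~Dragan. Planning for autonomous cars that leverage effects on human actions. \emph{RSS}, 2016.
\bibitem{lowrey} K.~Lowrey, A.~Rajeswaran, S.~Kakade, E.~Todorov, I.~Mordatch. Plan online, learn offline: Efficient learning and exploration via model-based control. \emph{ICLR}, 2019.
\bibitem{sikchi} H.~Sikchi, W.~Zhou, D.~Held. Learning off-policy with online planning. \emph{CoRL}, 2021.
\bibitem{moldenhauer} R.~Moldenhauer, K.~Worthmann, R.~Postoyan, D.~Ne\v{s}i\'c, M.~Granzotto. Discounted MPC and infinite-horizon optimal control under plant-model mismatch: Stability and suboptimality. arXiv:2604.08521, 2026.
\bibitem{shi} S.~Shi, A.~Tsiamis, B.~De Schutter. Suboptimality analysis of receding horizon quadratic control with unknown linear systems and its applications in learning-based control. arXiv:2301.07876, 2023.
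\bibitem{munos} R.~Munos. Performance bounds in $L_p$-norm for approximate value iteration. \emph{SIAM J.\ Control Optim.} 46, 2007.
\bibitem{farahmand} A.-M.~Farahmand, R.~Munos, C.~Szepesv\'ari. Error propagation for approximate policy and value iteration. \emph{NIPS}, 2010.
\bibitem{duan} Y.~Duan, M.~Wainwright. Taming ``data-hungry'' reinforcement learning? Stability in continuous state-action spaces. arXiv:2401.05233, 2024.
\bibitem{wbg} S.~Wang, J.~Blanchet, P.~Glynn. Fast convergence of policy regret in learning stochastic optimal control. arXiv:2605.26361, 2026.
\bibitem{bertsekas} D.~Bertsekas. \emph{Lessons from AlphaZero for Optimal, Model Predictive, and Adaptive Control}. Athena Scientific, 2022.
\bibitem{gao} L.~Gao, J.~Schulman, J.~Hilton. Scaling laws for reward model overoptimization. \emph{ICML}, 2023.
\bibitem{kwa} T.~Kwa, D.~Thomas, A.~Garriga-Alonso. Catastrophic Goodhart: Regularizing RLHF with KL divergence does not mitigate heavy-tailed reward misspecification. \emph{NeurIPS}, 2024.
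\bibitem{chang} W.-D.~Chang, M.~Henaff, B.~Amos, G.~Dudek, S.~Fujimoto. The surprising difficulty of search in model-based reinforcement learning. arXiv:2601.21306, 2026.
\bibitem{you} H.~You et al. A control theory of predictability in latent world models. arXiv:2607.10362, 2026.
\bibitem{nelson} E.~Nelson. The free Markoff field. \emph{J.\ Funct.\ Anal.} 12, 1973.
\bibitem{lieb} E.~Lieb. Gaussian kernels have only Gaussian maximizers. \emph{Invent.\ Math.} 102, 1990.
\bibitem{geweke} J.~Geweke. Bayesian inference in econometric models using Monte Carlo integration. \emph{Econometrica} 57, 1989.
\end{thebibliography}

\newpage
\appendix
\noindent{\Large\bf Appendix}

\medskip\noindent
The regret, the exponents, $k$ and $\chi$ are invariant under linear changes of the state coordinates. We therefore assume $\Sigma_\rho=I$ throughout. We put $R=\sqrt{2\log(1/\mu)}$, so that $\mu=e^{-R^2/2}$.

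\section{The Planner and Gaussian Smoothing}

Define
\[
D=\frac{\gamma^L}{2}\Omega^{-1}(F^{L-1}B)^\top,\qquad
G=\frac12\sum_{j=0}^{L-1}\gamma^{j+1}F^jB\,\Omega^{-1}(F^jB)^\top .
\]

\begin{lemma}[The Planner's Deviation]\label{lem:planner}
We have $\hat V_t=V^*+c_t+e_t$ with constants $c_t$ and functions $|e_t|\le1$. Let $g_t=e_{t-1}*\varphi_\Lambda$ and $v_t(x)=\hat\pi_t(x)+Kx$. The mean $y$ of the planned endpoint satisfies
\begin{equation}\label{eq:foc}
v_t(x)=D\nabla g_t(y),\qquad y=\Phi x+G\nabla g_t(y),\qquad
\gamma^Lg_t(\Phi x)\le e_t(x)\le\gamma^Lg_t(y).
\end{equation}
Let $x_n^*\sim\rho_0$ be the optimal trajectory. Then
\begin{equation}\label{eq:regret}
\Reg_{L,t}(e_0)=\sum_{n\ge0}\gamma^n\,\E\|v_t(x_n^*+\delta_n)\|_\Omega^2,\qquad
\delta_n=\sum_{i<n}F^{n-1-i}Bv_t(x_i^*+\delta_i).
\end{equation}
There is a constant $b$, independent of $t$ and $n$, with $|y-\Phi x|\le b$ and $|\delta_n|\le b$.
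\end{lemma}

\begin{proof}
Use induction on $t$, with $c_0=0$. For a deterministic action sequence, let $\bar x_i=\E\hat x_i$. The law of $\hat x_i-\bar x_i$ depends neither on $x$ nor on the actions, and it is $\cN(0,\Lambda)$ for $i=L$. Change variables to $\nu_i=u_i+K\bar x_i$ and telescope \eqref{eq:square}. The objective in \eqref{eq:plan} becomes $V^*(x)$, plus a constant $c_t$, plus
\begin{equation}\label{eq:bracket}
\gamma^Lg_t(y)-\sum_{i<L}\gamma^i\|\nu_i\|_\Omega^2,\qquad y=\Phi x+\sum_{i<L}F^{L-1-i}B\nu_i .
\end{equation}
Since $g_t$ is smooth and bounded, the maximum is attained. Call it $e_t(x)$. Comparing with $\nu=0$ and dropping the penalty give the two inequalities in \eqref{eq:foc}, and hence $|e_t|\le1$. The first-order condition is $2\gamma^i\Omega\nu_i=\gamma^L(F^{L-1-i}B)^\top\nabla g_t(y)$, which gives the two equalities.

We have $|\nabla g_t|\le\int|\nabla\varphi_\Lambda|$, so $v_t$ and $y-\Phi x$ are bounded uniformly in $t$. Run $\hat\pi_t$ and the optimal policy with the same initial state and noise. The trajectories differ by $\delta_n$, which is bounded because $\sum_i\|F^i\|<\infty$. By \eqref{eq:square}, $r_A(x,u)+\gamma\E V^*(Ax+Bu+w)-V^*(x)=-\|u+Kx\|_\Omega^2$. Summing along the trajectory of $\hat\pi_t$, whose second moments are bounded, gives \eqref{eq:regret}.
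\end{proof}

\begin{lemma}[A Rough Smoothing Bound]\label{lem:rough}
Let $Z\sim\cN(0,\Gamma)$, $\Theta\succ0$, $f\ge0$ and $0<a\le1/\lambda_{\max}(\Gamma+\Theta/2)$. Then
\begin{equation}\label{eq:minkowski}
\|(f*\varphi_\Theta)(Z)\|_2\le C\int f(y)e^{-a|y|^2/4}\,dy,
\end{equation}
where $C$ depends only on $d$ and a lower bound for $\lambda_{\min}(\Theta)$. If moreover $f\in\cE(\mu)$ and $0<\alpha<a\le2$, the integral is at most $C_{a,\alpha,d}\,\mu^{\alpha/2}$.
\end{lemma}

\begin{proof}
Since $\varphi_\Theta^2=\varphi_{2\Theta}(0)\varphi_{\Theta/2}$, we have
\begin{equation}\label{eq:diagonal}
\E\varphi_\Theta(y-Z)^2=\varphi_{2\Theta}(0)\,\varphi_{\Gamma+\Theta/2}(y).
\end{equation}
Minkowski's integral inequality gives \eqref{eq:minkowski}. For the last claim, apply H\"older's inequality with exponents $2/\alpha$ and $2/(2-\alpha)$ to $fe^{-\alpha|y|^2/4}$ and $e^{-(a-\alpha)|y|^2/4}$, and use $f^{2/\alpha}\le f$.
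\end{proof}

\head{Absorbing Bounded Shifts.} For $\eta\in[0,1]$, let $\cT_\eta f(x)=(f*\varphi_{(1+\eta)\Lambda})(\Phi x)$. Then
\[
\cT_\eta^tf(x)=(f*\varphi_{(1+\eta)\Lambda_t})(\Phi^tx).
\]
Fix $\eta>0$ and $b'<\infty$. A wider Gaussian absorbs polynomial factors and bounded shifts, so
\begin{equation}\label{eq:dominate}
\sup_{|\delta|\le b'}\|\nabla^j(f*\varphi_\Lambda)(z+\delta)\|\le C\,(|f|*\varphi_{(1+\eta)\Lambda})(z),\qquad j=0,1,2 .
\end{equation}
Put $h_t=\cT_\eta^t|e_0|$, which takes values in $[0,1]$. Since $\Gamma_t+(1+\eta)\Lambda_t/2\preceq(1+\eta)M_t$, Lemma~\ref{lem:rough} gives
\begin{equation}\label{eq:hnorm}
\|h_t\|^2_{L^2(\rho_0)}\le C\mu^\alpha\qquad\text{for }0<\alpha<\theta_{L,t}/(1+\eta).
\end{equation}

\begin{lemma}[A Majorant for All Rounds]\label{lem:majorant}
For each $\eta\in(0,1]$ there is $C$, independent of $t$, such that $|e_t|\le C\gamma^{tL}h_t$, and $|v_t(x+\delta)|\le C\gamma^{tL}h_t(x)$ whenever $|\delta|\le b$.
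\end{lemma}

\begin{proof}
Let $f=|e_0|*\varphi_\Lambda$, $f^{[a]}(z)=\sup_{|\delta|\le a}f(z+\delta)$ and $b_t=b\sum_{j<t}\|\Phi^j\|$. By \eqref{eq:foc},
\[
|e_t(x)|\le\gamma^L\sup_{|\delta|\le b}(|e_{t-1}|*\varphi_\Lambda)(\Phi x+\delta).
\]
Induction on $t\ge1$, moving the supremum inside the expectation, gives
\[
|e_t(x)|\le\gamma^{tL}\,\E f^{[b_t]}(\Phi^tx+N),\qquad N\sim\cN(0,\Lambda_t-\Lambda).
\]
The $b_t$ are bounded, so one application of \eqref{eq:dominate} bounds this by $C\gamma^{tL}(|e_0|*\varphi_{\Lambda_t+\eta\Lambda})(\Phi^tx)$. Since $\Lambda_t\preceq\Lambda_t+\eta\Lambda\preceq(1+\eta)\Lambda_t$, we have $\varphi_{\Lambda_t+\eta\Lambda}\le2^{d/2}\varphi_{(1+\eta)\Lambda_t}$. This proves the first claim. The endpoint planned from $x+\delta$ is within $(1+\|\Phi\|)b$ of $\Phi x$. So \eqref{eq:foc} and \eqref{eq:dominate} give $|v_t(x+\delta)|\le C\cT_\eta|e_{t-1}|(x)$, and the second claim follows.
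\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Fix $L$ and $t$, and write $\vartheta=\vartheta_{L,t}$ and $\theta=\theta_{L,t}$. Define the quadratic form
\[
\cQ(e)=\E\big|J\nabla(e*\varphi_{\Lambda_t})(Z)\big|^2,\qquad Z\sim\cN(0,\Gamma_t),\qquad
J=\frac{\gamma^{tL}}2\,\Omega^{-1/2}(F^{tL-1}B)^\top .
\]
Here $J\ne0$ and $\Gamma_t\succ0$, because $F$ is invertible. Part 1 reduces the regret to $\cQ$. Parts 2 and 3 show that $\sup_{\cE(\mu)}\cQ$ has the order stated in the theorem. That order is at least $\mu^\theta/\log(1/\mu)$, so the error in Lemma~\ref{lem:linear} is negligible and the theorem follows.

\head{Part 1. Reduction to the Quadratic Form.}

\begin{lemma}\label{lem:linear}
There is $c>0$ such that, for all small $\mu$ and all $e_0\in\cE(\mu)$,
\[
\Big|\sqrt{(1-\gamma)\Reg_{L,t}(e_0)}-\sqrt{\cQ(e_0)}\Big|\le C\mu^{\theta/2+c}.
\]
\end{lemma}

\begin{proof}
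Let $\eta\in(0,1]$ be chosen later. For $s\le t$, Lemma~\ref{lem:majorant} and \eqref{eq:dominate} show that the first two derivatives of $g_s$ are at most $Ch_s(x)$ on any ball of fixed radius around $\Phi x$.

\emph{Step 1: the value updates.} By \eqref{eq:foc}, the endpoint in round $s$ has $|y-\Phi x|\le Ch_s(x)$. Hence
\[
0\le e_s(x)-\gamma^L\cT_0e_{s-1}(x)\le\gamma^L\big(g_s(y)-g_s(\Phi x)\big)\le Ch_s(x)^2 .
\]
On nonnegative functions $\cT_0\le C\cT_\eta$. Iterating, we get
\begin{equation}\label{eq:iterate}
\big|e_{t-1}-\gamma^{(t-1)L}\cT_0^{t-1}e_0\big|\le C\sum_{s=1}^{t-1}\cT_\eta^{t-1-s}(h_s^2).
\end{equation}

\emph{Step 2: the closed loop.} Put
\[
\tilde g(z)=\gamma^{(t-1)L}\big((\cT_0^{t-1}e_0)*\varphi_\Lambda\big)(z)=\gamma^{(t-1)L}(e_0*\varphi_{\Lambda_t})(\Phi^{t-1}z),
\qquad \ell(x)=D\nabla\tilde g(\Phi x).
\]
The chain rule gives $\E_{\rho_0}\|\ell\|_\Omega^2=\cQ(e_0)$. For $|\delta|\le b$, the endpoint $y$ planned from $x+\delta$ satisfies $|y-\Phi x|\le C(|\delta|+h_t(x))$. The Hessian bound controls $\nabla g_t(y)-\nabla g_t(\Phi x)$, while \eqref{eq:iterate} and \eqref{eq:dominate} control $\nabla g_t(\Phi x)-\nabla\tilde g(\Phi x)$. Together,
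\[
|v_t(x+\delta)-\ell(x)|\le Ch_t(x)|\delta|+C\sum_{s=1}^t\cT_\eta^{t-s}(h_s^2)(x).
\]
By \eqref{eq:regret}, Lemma~\ref{lem:majorant} and stationarity of $x^*_n$, we have $\|\delta_n\|_4\le C\|h_t\|_{L^4(\rho_0)}$ uniformly in $n$. By Cauchy--Schwarz, $\|h_t(x_n^*)\delta_n\|_2\le C\|h_t^2\|_{L^2(\rho_0)}$. The triangle inequality in \eqref{eq:regret} now bounds the left side of the lemma by
\begin{equation}\label{eq:remainder}
C\sum_{s=1}^t\big\|\cT_\eta^{t-s}(h_s^2)\big\|_{L^2(\rho_0)} .
\end{equation}

\emph{Step 3: the remainder.} Let $\vartheta'=1/\lambda_{\max}(M_t-\Lambda/4)$. Then $\vartheta'>\vartheta$. Fix $\zeta\in(0,\frac12)$ with $(1-2\zeta)^2\vartheta'>\vartheta$, and put $R'=(1-2\zeta)R$.

Suppose $|\Phi^sx|\le R'$. We have $h_s(x)=\E|e_0|(\Phi^sx+N)$ with $N\sim\cN(0,(1+\eta)\Lambda_s)$. Splitting according to whether $|N|>\zeta R$,
\[
h_s(x)\le\Pr(|N|>\zeta R)+C\int_{|y|\le(1-\zeta)R}|e_0|
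\le\Pr(|N|>\zeta R)+C\mu^{1-(1-\zeta)^2}\le C\mu^{c_1}.
\]
Here $c_1>0$ can be chosen independently of $\eta\in(0,1]$ and $s\le t$. So, with $f=\one\{|\cdot|>R'\}$, for all $x$,
\[
h_s(x)^2\le C\mu^{c_1}h_s(x)+f(\Phi^sx).
\]
By \eqref{eq:hnorm}, the first term contributes at most $C\mu^{c_1+\alpha/2}$ to \eqref{eq:remainder}, for any $\alpha<\theta/(1+\eta)$.

For the second term, note that $f\le2f*\varphi_{\Lambda/2}$, because $\max\{|y+z|,|y-z|\}\ge|y|$. Its image under $\cT_\eta^{t-s}$ is therefore at most $2(f*\varphi_\Theta)(\Phi^tx)$, where $\Theta=(1+\eta)(\Lambda_t-\Lambda_s)+\Lambda/2$. Since $\Lambda_s\succeq\Lambda$, we have $\Gamma_t+\Theta/2\preceq(1+\eta)(M_t-\Lambda/4)$. Apply \eqref{eq:minkowski} with $a=\vartheta'/(1+\eta)$. The contribution is at most
\[
C\int_{|y|>R'}e^{-a|y|^2/4}\,dy\le CR^d\mu^{a(1-2\zeta)^2/2}.
\]
For $\eta$ small enough and $\alpha$ close enough to $\theta/(1+\eta)$, both exponents of $\mu$ strictly exceed $\theta/2$.
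\end{proof}

\head{Part 2. Upper Bound on the Quadratic Form.} Write $\Gamma=\Gamma_t$, $\Theta=\Lambda_t$ and $M=\Gamma+\Theta/2$. Then $U$ is the top eigenspace of $M$, and $\chi=1$ if and only if $J$ is nonzero on $U$. Let $y_\perp$ be the component of $y$ orthogonal to $U$.

Let $p(y,y')$ be the density of $(Z+N,Z+N')$, where $Z$ and $N,N'\sim\cN(0,\Theta)$ are independent. Differentiating under the integral,
\[
\cQ(e)=\iint e(y)e(y')\,\langle J\nabla_y,J\nabla_{y'}\rangle p(y,y')\,dy\,dy' .
\]
The half-sum and half-difference of the pair are independent, with covariances $M$ and $\Theta/2$. With $z=(y-y')/2$, the parallelogram identity gives
\[
p(y,y')=C\exp\Big(-\tfrac14y^\top M^{-1}y-\tfrac14y'^\top M^{-1}y'-z^\top\big(\Theta^{-1}-(2M)^{-1}\big)z\Big).
\]
The matrix $\Theta^{-1}-(2M)^{-1}$ is positive definite because $2M\succ\Theta$. Also $\nabla_y\log p=-\frac12M^{-1}y+O(|z|)$, likewise for $y'$, and the second derivatives of $\log p$ are constant. So the kernel of $\cQ$ is at most $C\omega(y)\omega(y')e^{-c|y-y'|^2}$ in absolute value, where
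\[
\omega(y)=(1+|JM^{-1}y|)\,e^{-y^\top M^{-1}y/4}\le C\psi(|y|)e^{-c|y_\perp|^2},\qquad
\psi(r)=(1+r)^\chi e^{-\vartheta r^2/4}.
\]
For $\chi=0$ we used $JM^{-1}y=JM^{-1}y_\perp$.

Tile $\mathbb R^d$ by unit cubes $\Delta_j$. The weights $e^{-c\operatorname{dist}(\Delta_i,\Delta_j)^2}$ have bounded row sums. Using $2ab\le a^2+b^2$ and decreasing $c$ if necessary, we obtain
\begin{equation}\label{eq:cubes}
\cQ(e)\le C\sum_j\Big(\inf_{y\in\Delta_j}e^{-c|y_\perp|^2}\Big)I_j^2,\qquad
I_j=\int_{\Delta_j}|e(y)|\,\psi(|y|)\,dy .
\end{equation}
A sphere meets a unit cube in area at most $2d$, because surface area is monotone on convex bodies. Therefore, for all $r\ge0$,
\begin{equation}\label{eq:shell}
\int_{\Delta_j\cap\{|y|\ge r\}}\psi(|y|)\,dy\le2d\int_r^\infty\psi\le C\,\frac{\psi(r)}{1+r}.
\end{equation}
Let $m_j=\int_{\Delta_j}|e|\,e^{-|y|^2/2}dy$, so that $\sum_jm_j\le C\mu$. There are three cases.

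\medskip\noindent\emph{Case $\vartheta>2$.} Here $\psi(r)\le Ce^{-r^2/2}$. Thus $I_j\le Cm_j$ and $\cQ(e)\le C\mu^2$.

\medskip\noindent\emph{Case $1<\vartheta\le2$, or $\vartheta=1$ and $\chi=0$.} For $m_j>0$, define $r_j$ by $m_j=e^{-r_j^2/2}/(1+r_j)$. The function $\psi(r)e^{r^2/2}$ is nondecreasing. Split $I_j$ at radius $r_j$, bounding the inner part by $\psi(r_j)e^{r_j^2/2}m_j$ and the outer part by \eqref{eq:shell}. This gives $I_j\le C\psi(r_j)/(1+r_j)$, and hence
\[
I_j^2\le Cm_j^\vartheta(1+r_j)^{\vartheta+2\chi-2}\le Cm_j^\vartheta\big(\log(1/m_j)\big)^\beta .
\]
In this case $m^{\vartheta-1}(\log(1/m))^\beta$ is increasing for small $m$. Summing over $j$ gives $\cQ(e)\le C\mu^\vartheta(\log(1/\mu))^\beta$.

\medskip\noindent\emph{Case $\vartheta<1$, or $\vartheta=1$ and $\chi=1$.} Write $I_j^2$ as a double integral, order the two points by norm, and apply \eqref{eq:shell} to the farther one. With $\Psi(r)=(1+r)^{2\chi-1}e^{-\vartheta r^2/2}$, this gives $I_j^2\le C\int_{\Delta_j}|e|\,\Psi(|y|)\,dy$. By \eqref{eq:cubes},
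\[
\cQ(e)\le C\int|e(y)|\,\Psi(|y|)\,e^{-c|y_\perp|^2}dy .
\]
In this case $\Psi(r)e^{r^2/2}$ eventually increases to infinity. So for large $r$, the region $|y|\le r$ contributes at most $C\mu\Psi(r)e^{r^2/2}$. The integral of $e^{-c|y_\perp|^2}$ over the sphere of radius $s\ge1$ is at most $Cs^{k-1}$. This is clear for $k=d$, and for $k<d$ the integral is
\[
Cs^{d-1}\int_0^{\pi/2}(\cos\phi)^{k-1}(\sin\phi)^{d-k-1}e^{-cs^2\sin^2\phi}\,d\phi\le Cs^{k-1}.
\]
So the region $|y|>r$ contributes at most $Cr^{k-2}\Psi(r)$. Choose the large $r$ with $\mu=r^{k-2}e^{-r^2/2}$. Then $r\asymp R$ and
\[
\cQ(e)\le Cr^{k+2\chi-3}e^{-\vartheta r^2/2}=C\mu^\vartheta r^{k+2\chi-3-\vartheta(k-2)}=C\mu^\vartheta r^{2\beta}.
\]

\head{Part 3. Lower Bound on the Quadratic Form.} If $\vartheta>2$, take $e=\mu\one\{a^\top y>0\}$ with $Ja\ne0$. Then $\cQ(e)=c\mu^2$.

Now let $\vartheta\le2$. For a unit vector $a\in U$ and large $r$, consider the cap
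\[
E_a=\{ra+\xi:\ |\xi|\le1,\ 0\le a^\top\xi\le1/r\}.
\]
Its volume is of order $1/r$, and $\rho(E_a)\le Ce^{-r^2/2}/r$. Put $z_0=\vartheta r\,\Gamma a$. From $Ma=a/\vartheta$ we get $ra-z_0=\frac12\vartheta r\,\Theta a$. For $y=ra+\xi\in E_a$ and $z=z_0+\zeta$, with $\zeta$ in a fixed bounded set,
\begin{align*}
\log\varphi_\Gamma(z)&=-\tfrac12\vartheta^2r^2a^\top\Gamma a-\vartheta r\,a^\top\zeta+O(1),\\
\log\varphi_\Theta(y-z)&=-\tfrac18\vartheta^2r^2a^\top\Theta a+\tfrac12\vartheta r\,a^\top\zeta+O(1).
\end{align*}
The terms in $a^\top\zeta$ cancel in the product, so $\varphi_\Gamma(z)\inf_{y\in E_a}\varphi_\Theta(y-z)^2\ge ce^{-\vartheta r^2/2}$. Next,
\[
J\nabla(\one_{E_a}*\varphi_\Theta)(z)=\int_{E_a}\Big(\tfrac12\vartheta r\,Ja+J\Theta^{-1}(\xi-\zeta)\Big)\varphi_\Theta(y-z)\,dy .
\]
We arrange that the vector in parentheses has a component of size at least $cr^\chi$ along a fixed direction.
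\begin{itemize}
\item If $\chi=1$, restrict $a$ to a nonempty relatively open subset of the unit sphere of $U$ on which $|Ja|\ge c$. Let $|\zeta|\le1$, and use the direction of $Ja$.
\item If $\chi=0$, then $Ja=0$. Fix $\zeta_0$ with $|J\Theta^{-1}\zeta_0|\ge2\|J\Theta^{-1}\|+1$. Let $|\zeta-\zeta_0|\le1$, and use the direction of $-J\Theta^{-1}\zeta_0$.
\end{itemize}
Integrating over this unit ball of $\zeta$ gives $\cQ(\one_{E_a})\ge cr^{2\chi-2}e^{-\vartheta r^2/2}$, uniformly in the allowed $a$.

Let $q=k-1$ if $\vartheta<1$, and $q=0$ otherwise. Choose a number of order $r^q$ of allowed directions, more than $2/r$ apart. Their caps are disjoint. For independent random signs, the mean of $\cQ(\sum_a\pm\one_{E_a})$ is $\sum_a\cQ(\one_{E_a})$. So some choice of signs gives a function $e$ with
\[
|e|\le1,\qquad \E_\rho|e|\le C_1r^{q-1}e^{-r^2/2},\qquad
\cQ(e)\ge cr^{q+2\chi-2}e^{-\vartheta r^2/2}.
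\]
Choose the large $r$ with $C_1r^{q-1}e^{-r^2/2}=\mu$. Then $r\asymp R$ and
\[
\cQ(e)\ge c\mu^\vartheta r^{\vartheta+q(1-\vartheta)+2\chi-2}=c\mu^\vartheta r^{2\beta}.
\]
This completes the proof of Theorem~\ref{thm:main}.\qed

\section{Proof of the Results on Regret Dynamics}\label{app:rounds}

{\bf Theorem~\ref{thm:rounds}.} Choose $\eta\in(0,1]$ with $\alpha<a:=\theta_*/(1+\eta)$. By \eqref{eq:regret} and Lemma~\ref{lem:majorant}, $\Reg_{L,t}(e_0)\le C\gamma^{2tL}\|h_t\|_{L^2(\rho_0)}^2$. Lemma~\ref{lem:rough} applies with the same $a$ for every $t$, and its constants are uniform because $\Lambda_t\succeq\Lambda$. Hence $\|h_t\|^2_{L^2(\rho_0)}\le C\mu^\alpha$ for all $t$. Summing over $t$ gives the upper bounds.

If $\alpha>\theta_*$, pick $t$ with $\theta_{L,t}<\alpha$. The regret of each round is nonnegative, so $t\,\mathcal R_A(t)\ge\Reg_{L,t}(e_0)$. By Theorem~\ref{thm:main}, the supremum of the right side is not $O(\mu^\alpha)$.\qed

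\head{Corollary~\ref{cor:threshold}.} Note that $\Sigma-\Gamma_t=\sum_{i<tL}F^iWF^{i\top}\succeq\Sigma_L$, with equality for $t=1$. In case (a), $\Sigma_L\succ0$ and $\Lambda\preceq2(1-\epsilon)(\Sigma-\Gamma_1)$ for some $\epsilon>0$. Conjugate by $\Phi^j$ and sum over $j<t$ to get $\Lambda_t\preceq2(1-\epsilon)(\Sigma-\Gamma_t)$. Thus $M_t\preceq\Sigma-\epsilon\Sigma_L$ for all $t$. So $\theta_*>1$, and Theorem~\ref{thm:rounds} applies.

In case (b), $M_1=\Sigma-\Sigma_L+\Lambda/2\not\preceq\Sigma$, so $\theta_{L,1}<1$. Apply Theorem~\ref{thm:main} to $\mathcal R_A(T)\ge\Reg_{L,1}(e_0)/T$.\qed

\head{Remark~\ref{rem:bias}.} The bias shifts each predicted state by a deterministic vector of size $O(|\mu_A|)$, independent of $x$ and of the actions. Apart from terms that do not involve $\nu$, this shifts $y$ in \eqref{eq:bracket} and adds a linear function of $\nu$ with coefficients $O(|\mu_A|)$. The first-order condition becomes $v_1(x)=D\nabla g_1(y)+O(|\mu_A|)$, and $y-\Phi x$ and $\delta_n$ remain bounded. By \eqref{eq:dominate}, $|v_1(x_n^*+\delta_n)|\le C(|\mu_A|+h_1(x_n^*))$. Now use \eqref{eq:regret} and \eqref{eq:hnorm}.\qed

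\section{Proof of Theorem~\ref{thm:scalar}}\label{app:scalar}

In the coordinates with $\Sigma=1$,
\[
\Lambda=\kappa(1-F^2)L,\qquad \Gamma_1=F^{2L},\qquad \theta_L=\frac2{\Lambda+2\Gamma_1},\qquad k=\chi=1 .
\]
Bernoulli's inequality gives $\Lambda+\Gamma_1\ge1$, so $\theta_L<2$ and $\theta_L=\vartheta_{L,1}$. For $e_0=e^\mu$ we have $g_1'(y)=-\varphi_\Lambda(r-y)$.

\head{Part (a).} The order of $\Reg^*_{L,1}$ is given by Theorem~\ref{thm:main}. By \eqref{eq:diagonal}, $\cQ(e^\mu)\asymp e^{-\theta_Lr^2/2}$. Since $\mu\asymp e^{-r^2/2}/r$, this is of order $(\mu R)^{\theta_L}$, and Lemma~\ref{lem:linear} transfers it to the regret. Finally,
\[
2/\theta_{L+1}-2/\theta_L=(1-F^2)(\kappa-2F^{2L}).
\]

\head{Part (b).} Here all constants are independent of $L$. We have $c(\gamma F)^L\le|D|\le C(\gamma F)^L$, $G\le C$, $\Lambda\ge c$ and $|g_1'|\le\Lambda^{-1/2}$. So $b$ in Lemma~\ref{lem:planner} is uniform in $L$. By scaling, so is the constant in \eqref{eq:dominate}.

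For the upper bound, \eqref{eq:foc}, \eqref{eq:regret} and \eqref{eq:dominate} give $\Reg_{L,1}(e_0)\le CD^2\|h_1\|^2_{L^2(\rho_0)}$. Apply \eqref{eq:minkowski} with $a=\theta_L/(1+\eta)$ and split the integral at $|y|=R$:
\[
\|h_1\|_{L^2(\rho_0)}\le C\big(\mu e^{(2-a)R^2/4}+a^{-1/2}e^{-aR^2/4}\big)\le C\sqrt L\,\mu^{a/2}.
\]

For the lower bound, keep only the term $n=0$ in \eqref{eq:regret}, and let $Z=\Phi x_0\sim\cN(0,\Gamma_1)$. Since $|y-Z|\le b$, we have $(r-y)^2\le(1+\eta)(r-Z)^2+C$. With $\Lambda'=\Lambda/(1+\eta)$,
\[
\Reg_{L,1}(e^\mu)\ge\frac{cD^2}{\Lambda}\,\E e^{-(r-Z)^2/\Lambda'}
=\frac{cD^2}{\Lambda}\sqrt{\frac{\Lambda'}{\Lambda'+2\Gamma_1}}\;e^{-r^2/(\Lambda'+2\Gamma_1)} .
\]
The square root is bounded below. Also $0\le r\le R$ and $\Lambda'+2\Gamma_1\ge2/((1+\eta)\theta_L)$, so the last factor is at least $\mu^{(1+\eta)\theta_L}$.

\head{Part (c).} Put $\lambda=\log(1/(\gamma F))$, $\nu=\kappa(1-F^2)$ and $m=\log(1/\mu)$. Then $2/(\nu L+2)\le\theta_L\le2/(\nu L)$. At $L=\lceil\sqrt{m/(\lambda\nu)}\,\rceil$, the lower bound in (b) is at least $\exp(-(4+2\eta+o(1))\sqrt{\lambda m/\nu})$.

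For the upper bound, take $\eta<1$ and use $L\le Ce^{2\eta\lambda L}$. By the inequality of arithmetic and geometric means, for every $L$,
\[
2(1-\eta)\lambda L+\frac{2m}{(1+\eta)(\nu L+2)}\ \ge\ 4\sqrt{\frac{(1-\eta)\lambda m}{(1+\eta)\nu}}-\frac{4\lambda}{\nu}.
\]
Let $\mu\to0$ and then $\eta\to0$.\qed

\end{document}
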